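# A Mehrotra-type corrector can cost a factor $\sqrt n$ for all step lengths in monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Shang and Liu added a damped Mehrotra-type corrector to the Ai–Zhang method and showed that the $O(\sqrt nL)$ iteration bound survives. We determine how much this corrector can cost on a single problem, for their parameters $\tau\le1/8$, $\beta\le1/2$. For every large $n$ we construct a monotone linear complementarity problem with a perfectly centered starting point on which the corrected algorithm needs $\Omega(\sqrt n)$ iterations to reduce the duality gap by one percent. This holds for all step lengths that respect the neighborhood and do not increase the gap. On the same problem the Ai–Zhang method divides the gap by three in one iteration and terminates in $O(1+L)$ iterations, and the central path has bounded logarithmic derivatives from the starting point on. For fixed $\tau$ and $\beta$, a loss of order $\sqrt n$ is the largest possible. From an off-center start the lower bound becomes $\Omega(\sqrt{n/\tau})$ when $\tau\ge1/n$. For sufficiently small $\tau$, a second example shows that the corrector can also save a factor $\Omega(\sqrt n)$.

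**Keywords** Linear complementarity problem · Interior-point methods · Wide neighborhood · Mehrotra-type corrector · Lower bound

## 1 Introduction

Given $q\in R^n$ and $M\in R^{n\times n}$ with $u^TMu\ge0$ for all $u$, the monotone linear complementarity problem (LCP) asks for $x$ and $s$ such that
$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\quad x^Ts=0. \tag{1.1}$$
Its central path consists of the positive feasible points with $x_is_i=\nu$ for all $i$, where $\nu>0$.

Ai and Zhang [1] showed that $O(\sqrt nL)$ iterations suffice in a wide neighborhood of this path, where $L=\log((x^0)^Ts^0/\varepsilon)$ and $\varepsilon$ is the required gap. Liu, Shang and Liu [6] added a corrector of Mehrotra's type [7] to that method and proved the bound $4\sqrt{2n/(\beta\tau)}\,L$, in which $\tau$ and $\beta$ describe the neighborhood. Their algorithm saved about 28% of the iterations on one family of random problems.

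An undamped corrector can be harmful. Cartis [3] gave an example of non-convergence, and Salahi, Peng and Terlaky [10] gave one with very short steps. Two remedies are in use. One multiplies the corrector by the square of the step length [5,12]. The other, proposed in [10] and adopted in [6], weights it by the longest feasible predictor step $\alpha_a$. One might hope that a corrector damped in this way improves the worst-case bound, or at least never does much harm when the step lengths are well chosen.

The known lower bounds do not compare corrected and uncorrected methods. Todd and Ye [11] proved that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [4] used repeated constraints to bend the central path. On such problems Mut and Terlaky [9] obtained $n^{1/2-\epsilon}$ iterations for a variant of the Mizuno–Todd–Ye method. Allamigeon et al. [2] obtained exponentially many iterations in wide neighborhoods, over a very large range of the gap. In [2,4,9] the difficulty comes from sharp turns of the central path.

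In this paper the difficulty comes from the corrector. For $\tau\le1/8$, $\beta\le1/2$ and large $n$, we construct an LCP with the following properties.

- The algorithm of [6] needs $\Omega(\sqrt n)$ iterations to reduce the gap by one percent from a central point, for all admissible step lengths. With an off-center start it needs $\Omega(\min\{n,\sqrt{n/\tau}\})$ iterations (Theorem 3.2).
- The Ai–Zhang method needs $O(1+L)$ iterations. So does the method with the squared-step weight and a suitable constant step length. The logarithmic derivatives of the central path are bounded by an absolute constant for $\nu\le1$ (Theorem 3.3).

Hence, for fixed $\beta$ and $L$ and for $\tau\ge1/n$, the bound of [6] has the right order in both $n$ and $\tau$. For fixed $\tau$ and $\beta$, the worst slowdown caused by the corrector is $\Theta(\sqrt n)$ (Corollary 3.4). For small $\tau$ the opposite separation also occurs (Theorem 4.1).

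The construction borrows the repetition of constraints from [4] and a triangular matrix from Murty's example for pivoting methods [8]. The repeated variables determine a linear function $\varphi$, and the triangular block makes it expensive to raise $\varphi$ through the level $0.06$. On the central path $\varphi$ stays below $0.055$. At the start, however, the predictor does not change $\varphi$. The ratio test therefore gives the corrector full weight, and the corrector drives $\varphi$ to the expensive level before the gap has changed appreciably.

Section 2 describes the algorithms and the problems and contains the technical lemmas. Section 3 proves the lower bound, Sect. 4 gives the opposite example, and Sect. 5 concludes.

Operations on vectors are componentwise, $e$ is the vector of ones, $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The Euclidean norm is $\|\cdot\|$. A prime marks the value of a quantity after a step, and $\delta$ marks its increment, so that $x'=x+\delta x$.

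## 2 The algorithms and a family of problems

We assume throughout that $0<\tau\le1/8$ and $0<\beta\le1/2$. At a positive feasible point put
$$w=xs,\qquad \mu=e^Tw/n,\qquad r=\tau\mu e-w.$$
The neighborhood $\mathcal N(\tau,\beta)$ consists of the positive feasible points with $\|r^+\|\le\beta\tau\mu$. In it $w\ge\tau\mu e/2$, and so $|r|\le w$. The Newton system with right-hand side $f$ is
$$v=Mu,\qquad su+xv=f. \tag{2.1}$$

**Algorithm 2.1** Start from $(x^0,s^0)\in\mathcal N(\tau,\beta)$ and repeat the following steps until $x^Ts\le\varepsilon$.

*Step 1* Solve (2.1) with $f=r^-$ and with $f=r^+$ to get $(\triangle x_-,\triangle s_-)$ and $(\triangle x_+,\triangle s_+)$. Let $\alpha_a$ be the largest number in $[0,1]$ with $(x,s)+\alpha_a(\triangle x_-,\triangle s_-)\ge0$.

*Step 2* Put $h=\triangle x_-\triangle s_-$, and solve (2.1) with $f=-h$ to get $(\triangle x^c,\triangle s^c)$.

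*Step 3* Choose a weight $\omega\in[0,1]$ and step lengths $\alpha\in[0,1]^2$. Set
$$x'=x+\alpha_1(\triangle x_-+\omega\triangle x^c)+\alpha_2\triangle x_+,$$
and update $s$ in the same way.

The choice $\omega=\alpha_a$ is the algorithm of [6], which we call MPC. The choice $\omega=0$ is the Ai–Zhang method, which we call AZ.

A step is *admissible* if $(x',s')\in\mathcal N(\tau,\beta)$ and $\mu'\le\mu$. A *run* is any sequence of admissible steps. The *plane search* minimizes $\mu'$ over the admissible $\alpha$. The *line search* takes $\alpha_2=1$ and the largest $\alpha_1$ for which $(x',s')\in\mathcal N(\tau,\beta)$.

The increment $(\delta x,\delta s)$ solves (2.1) with $f=\alpha_1r^-+\alpha_2r^+-\alpha_1\omega h$. Monotonicity and the inequality $4ab\le(a+b)^2$ give
$$e^Th\ge0,\qquad h\le\tfrac14|r^-|,\qquad w'=w+f+\delta x\,\delta s\le\frac{(w+f/2)^2}{w}. \tag{2.2}$$
Moreover $x'/x+s'/s=2e+f/w\ge\frac34e$. Thus $w'>0$ implies $(x',s')>0$.

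We now define the problems. A *design* consists of numbers $\gamma,\chi\in(0,0.01]$ and a nonzero linear functional
$$\ell(F)=\sum_{i=1}^4\ell_iF(\kappa_i),\qquad \kappa_i=p_i(1-p_i),\quad p_i=i\gamma,$$
that vanishes on constant functions. Put $D=0.06$, $\zeta=10^{-5}$ and $n=4N+m$.

The first $4N$ variables form the *driver*. They are divided into four groups of size $N$, and each pair in group $i$ satisfies $s=1+\frac{p_i}{1-p_i}(x-1)$. Equivalently,
$$x=1-(1-p_i)\xi,\qquad s=1-p_i\xi,\qquad xs=1-\xi+\kappa_i\xi^2. \tag{2.3}$$
Let $\bar\xi_i$ be the average of $\xi$ over group $i$, and put
$$\varphi=\sum_i\ell_i\bar\xi_i,\qquad \Lambda=\Big(N\Big/\sum_i\ell_i^2/\kappa_i\Big)^{1/2}.$$
The other $m$ variables form the *chain*. We index them by $j=1,\dots,m$ and impose
$$s_j=b_j-\Lambda\varphi+x_j+2\sum_{i=j+1}^mx_i,\qquad b_j=\Lambda D+\Lambda\chi\Big(1-\frac1j+\frac{j-1}m\Big). \tag{2.4}$$
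These equations define $M$ and $q$. Put $g=\Lambda\chi/m$, $g_1=\Lambda\chi$, and
$$g_j=b_j-b_{j-1}=\Lambda\chi\Big(\frac1{j(j-1)}+\frac1m\Big)\quad(j\ge2).$$
Then $g\le g_j\le3g_{j+1}$, and feasible points satisfy
$$s_j\ge\Lambda(D-\varphi),\qquad s_{j+1}-s_j=g_{j+1}-x_j-x_{j+1}. \tag{2.5}$$

The starting point depends on a number $\rho\in[2\tau,1]$. On the driver $x=s=1$. On the chain $x_js_j=\rho$, which determines $x_m,\dots,x_1>0$ successively. This point lies in $\mathcal N(\tau,\beta)$ and has $\mu_0\le1$. For $\rho=1$ it lies on the central path.

Finally, $m$ is the largest integer with $m\equiv n\pmod4$ and $m\le c_0\min\{n,\sqrt{n/\rho}\}$. Here $c_0\le1/200$ depends only on the design and is so small that
$$W:=\rho\exp(2500/\chi^2)\le\zeta g^2. \tag{2.6}$$
This is possible because $\Lambda^2$ is proportional to $N$. We always take $n$ larger than a constant depending only on the design, so that $m\ge\frac{c_0}2\min\{n,\sqrt{n/\rho}\}\ge2$. By (2.4) and (2.6), the starting point satisfies
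$$m\rho\le\zeta b_1^2,\qquad x_j\le\zeta g,\qquad b_1\le s_1\le2b_1,\qquad s_1\le\dots\le s_m. \tag{2.7}$$

**Lemma 2.1** *The matrix $M$ is monotone.*

*Proof* Let $\delta s=M\delta x$. By (2.3) and the Cauchy–Schwarz inequality, the driver contributes at least $N\sum\kappa_i(\delta\bar\xi_i)^2\ge\Lambda^2(\delta\varphi)^2$ to $\delta x^T\delta s$. The chain contributes $X^2-\Lambda X\delta\varphi\ge-\Lambda^2(\delta\varphi)^2/4$, where $X=\sum_j\delta x_j$. □

To describe the driver we treat $\kappa$ as a variable. Given a run, put $T=1-\tau\mu$, which is nondecreasing and lies in $[7/8,1]$. Starting from $\xi\equiv0$, define rational functions of $\kappa$ by
$$R=T-\xi+\kappa\xi^2,\quad P=\frac R{1-2\kappa\xi},\quad \Gamma=\frac{\kappa P^2}{1-2\kappa\xi},\quad \delta\xi=\alpha_1(P+\omega\Gamma). \tag{2.8}$$
Direct substitution gives
$$R'=(1-\alpha_1)R-\alpha_1\omega\kappa P^2+\kappa(\delta\xi)^2+\delta T. \tag{2.9}$$

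**Lemma 2.2** *In every run, all pairs of group $i$ have the parameter $\xi(\kappa_i)$, and $\xi,R,P,\Gamma$ are nonnegative at $\kappa_i$. In particular $\varphi=\ell(\xi)$. The directions $\triangle x_-$, $\triangle x^c$ and $\triangle x_+$ change $\varphi$ at the rates $\ell(P)$, $\ell(\Gamma)$ and $0$.*

*Proof* We use induction. For a driver pair, (2.1) reads $-(1-2\kappa_i\xi)\delta\xi=f$, where $1-2\kappa_i\xi=(1-p_i)s+p_ix>0$. Since $r=-R\le0$, the three directions are $P$, $\Gamma$ and $0$. Also $\kappa_iP^2=h\le R/4$. So (2.9) gives $R'\ge(1-\alpha_1)(R-\alpha_1\kappa_iP^2)\ge0$. □

The same computation shows that every trial step leaves the driver products at least $\tau\mu$. The sets over which the two searches optimize are therefore compact.

**Lemma 2.3** *Let $(u,v)$ solve (2.1) and change $\Lambda\varphi$ at the rate $z$. On the chain,*
$$v_j=-A_jz+\sum_{i\ge j}A_{ji}f_i/s_i,$$
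*where $|A_j|\le1$ and $|A_{ji}|\le2$. If $\sum_{i\ge j}x_i/s_i\le1/4$, then all these coefficients are at least $1/2$.*

*Proof* Put $y_j=v_j-u_j$. Then $y_m=-z$, and (2.1) and (2.4) give
$$v_j=\frac{s_jy_j+f_j}{s_j+x_j},\qquad y_{j-1}=y_j+2u_j=\frac{s_j-x_j}{s_j+x_j}\,y_j+\frac{2f_j}{s_j+x_j}.$$
Expand this recursion. For the last assertion use $s_i/(s_i+x_i)\ge(s_i-x_i)/(s_i+x_i)\ge1-2x_i/s_i$. □

The next two lemmas show that progress is fast while $\varphi$ stays away from $D$.

**Lemma 2.4** *At the starting point $\alpha_a=1$. With either search, AZ chooses $\alpha_1=1$ and obtains $\mu_1\le\mu_0/3$. The same holds for MPC if $\ell$ vanishes on affine functions.*

*Proof* Suppose that $f\le0$, $z=0$, and $|f_i|\le5|f_j|$ for chain indices $i\ge j$. Lemma 2.3 and (2.7) give $0\ge v_j/s_j\ge10\zeta f_j/\rho$. Hence $u_j/x_j$ lies between $f_j/\rho$ and $(1-10\zeta)f_j/\rho$. So $u,v\le0$ on the chain, and the same holds on the driver by (2.3).

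At the start $r^+=0$, $P=T$ and $\Gamma=\kappa T^2$. The observation above applies to $f=r$, so $h\ge0$. For chain indices $i\ge j$, Lemma 2.3 gives $|(\triangle s_-)_i|\le4|(\triangle s_-)_j|$. Since $s_i\ge s_j$, it follows that $h_i\le5h_j$. If $\ell(\Gamma)=0$, the observation therefore applies to $f=-h$ too.

In both cases the full step has $w'\ge\tau\mu e+(1-\omega)h\ge\tau\mu e$. For $\omega=0$ this gives $\alpha_a=1$. By (2.2) and $w\ge2\tau\mu e$, we have $w'\le w/4+\frac58\tau\mu e$. So the full step is admissible and $\mu_1\le\mu_0/3$.

Finally, let $f=r-\omega h$, so that $-\frac54w\le f<0$. The derivative of the gap with respect to $\alpha_1\in[0,1]$ is at most $e^T(f+f^2/(2w))<0$. Thus the plane search also takes the full step. □

**Lemma 2.5** *There is a constant $U\ge1$, depending only on the design, with the following properties.*

*(i) Consider a positive feasible point with $\varphi\le0.058$, $\mu\le1$, and $x\le1$ on the driver. If $|f|\le w$, then the solution of (2.1) satisfies $|u|\le Ux$ and $|v|\le Us$.*

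*(ii) Let $0<\alpha_0\le1/(160U^6)$ and $n\ge(32/\alpha_0)^2$. At an iterate of a run with $\varphi\le0.058$, the step $\alpha=(\alpha_0,1)$ is admissible for every weight and gives $\mu'\le(1-\alpha_0/32)\mu$. The same holds for the steps chosen by either search in AZ or MPC.*

*Proof* (i) On the driver, $u/x$ and $v/s$ have the same sign and sum to $f/w$. Both are thus at most one in absolute value, and $|z|\le2\Lambda\sum|\ell_i|$. On the chain $s_j\ge\Lambda/500$, so Lemma 2.3 gives
$$|v_j|/s_j\le1000\sum|\ell_i|+2\cdot500^2\,n/\Lambda^2.$$
This is bounded in terms of the design, and $|u_j|/x_j\le1+|v_j|/s_j$.

(ii) By (i), $|h|\le U^2w$. So the relative components of the direction multiplied by $\alpha_1$ are at most $U_1:=2U^3$. Put $\hat u=\sqrt w\,\triangle x_+/x$ and $\hat v=\sqrt w\,\triangle s_+/s$. Monotonicity gives
$$\|\hat u\|^2+\|\hat v\|^2\le\|r^+/\sqrt w\|^2\le\beta\tau\mu.$$
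For $\alpha=(\alpha_0,1)$,
$$|\delta x\,\delta s|\le(\alpha_0U_1\sqrt w+|\hat u|)(\alpha_0U_1\sqrt w+|\hat v|)\le5\alpha_0^2U_1^2w+E\le\tfrac18\alpha_0w+E,$$
where $E=\frac58(\hat u^2+\hat v^2)$ and $\|E\|_1\le\frac58\beta\tau\mu$. We have $\|r^-\|_1\ge\frac78n\mu$ and $\|r^+\|_1\le\sqrt n\beta\tau\mu$. Hence (2.2) gives $\frac58\mu\le\mu'\le(1-\alpha_0/2)\mu$. With $\hat w=w+r^+\ge\tau\mu e$, it also gives
$$w'\ge\hat w-\tfrac54\alpha_0(\hat w-\tau\mu e)-\tfrac18\alpha_0\hat w-E\ge\tau\mu'e-E.$$
Since $\|E\|\le\beta\tau\mu'$, the step is admissible. The plane search does at least as well.

The line search takes some $\alpha_1\ge\alpha_0$. For $\omega=\alpha_a$, inequality (3.3) of [6] states that
$$\|(r^--\omega h)/\sqrt w\|^2\le\tfrac32\|r^-\|_1+\tfrac5{16}n\mu,$$
and for $\omega=0$ this is immediate. By (2.2),
$$n\mu'\le n\mu-\alpha_1\|r^-\|_1+\tfrac12\alpha_1^2\big(\tfrac32\|r^-\|_1+\tfrac5{16}n\mu\big)+\sqrt n\mu\le n\mu\Big(1-\frac{\alpha_1}{16}+\frac1{\sqrt n}\Big).$$
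This proves the remaining assertion. □

Call a step *forward* if $\omega\le\alpha_a$, $\ell(P)\ge0$ and $\omega\ell(\Gamma)\ge0$. The following key lemma says that forward steps pass the chain variables one at a time. Its proof must bound the products from above, because the corrector can increase them and the neighborhood does not prevent this.

**Lemma 2.6** *Suppose that the first $k\le m$ steps of a run are forward. Then $0\le\varphi\le D+2\chi$ at iterate $k$. If $\varphi\le D-\chi$ there, then*
$$\alpha_a\ge\frac{D-\varphi}{3+|\ell(P)|}. \tag{2.10}$$

*Proof* Divide the run into phases $J=1,2,\dots$. Phase $J$ ends with the first of its steps after which $s_J<g_J/2$. Every phase contains a step, so the first $m$ steps belong to phases $J\le m$. Put $K=1/\chi$. We show by induction that, before each step of phase $J$,
$$g_J/2\le s_J\le Kg_J,\qquad x_j\le g/4,\quad w_j\le W\quad(j\ge J). \tag{2.11}$$
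This holds initially by (2.7). Sums without limits below run over $J\le j\le m$.

By (2.5), (2.6) and (2.11), $s_j$ increases with $j\ge J$, and
$$s_j\ge\tfrac12(g_J+\dots+g_j),\qquad \sum W/s_j^2\le7\zeta,\qquad x_j\le2\zeta g. \tag{2.12}$$
So the coefficients of Lemma 2.3 lie in $[1/2,2]$ for $j\ge J$. Since $\|r^+\|\le W$, we also have
$$\Psi:=\sum r_j^+/s_j\le3\zeta g.$$

*One step.* Put
$$Q=\Lambda\ell(P)+\sum|r_j^-|/s_j,\qquad F=\alpha_1(Q+\omega\Lambda\ell(\Gamma)),\qquad V=F+\alpha_2\Psi.$$
Lemma 2.3 gives $-2Q\le(\triangle s_-)_j\le0$ for $j\ge J$, and $(\triangle s_-)_J\le-Q/2$. The definition of $\alpha_a$ then implies $\omega Q\le2s_J$. From
$$h_j=r_j^-(\triangle s_-)_j/s_j-w_j(\triangle s_-)_j^2/s_j^2$$
and $\alpha_1Q\le F$ we obtain
$$-\alpha_1\omega h_j\le8w_jFs_J/s_j^2,\qquad |\alpha_1\omega h_j|\le8w_jF/s_j. \tag{2.13}$$

Apply Lemma 2.3 to the whole step. The terms containing $h$ contribute at most $112\zeta F$ in absolute value. Therefore
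$$\delta s_J\le-F/4+2\alpha_2\Psi,\qquad |\delta s_j|\le3V. \tag{2.14}$$
Since $s_J'>0$, we get $V\le4s_J+9\Psi\le5s_J$. Thus $|f_j|\le41w_j$, and (2.1) gives $|\delta x_j|\le56x_j$. In particular $x_j'\le g/4$ for all $j\ge J$.

If the step ends phase $J<m$, then (2.5) gives
$$g_{J+1}/2\le s'_{J+1}\le\tfrac52g_{J+1}. \tag{2.15}$$

*One phase.* Suppose that the step does not end the phase. Then the lower bounds on $s_j$ in (2.12) hold for $s_j'$ too. Since $\mu'\le\mu$,
$$(r_j')^+\le(1-\alpha_2)r_j^++|\alpha_1\omega h_j|+|\delta x_j\delta s_j|\le(1-\alpha_2)r_j^++176WV/s_j.$$
Also $|1/s_j'-1/s_j|\le3V/(s_js_j')$. Hence $\Psi'\le(1-\alpha_2)\Psi+179\cdot7\zeta V$. By (2.14), the quantity $Z=s_J+4\Psi$ satisfies
$$Z'\le Z-F/8.$$
At the beginning of the phase $Z\le Kg_J$, by (2.7) or (2.15). So $s_J\le Kg_J$ persists. Moreover, the sum of $F$ over the steps of the phase taken so far is at most $13Kg_J$. This allows $5Kg_J$ for a step that ends the phase.

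*The products.* If $r_j^+>0$, then $w_j\in[\tau\mu/2,\tau\mu]$ and $(w_j+r_j^+/2)^2/w_j\le\frac98\tau\mu\le\rho$. Thus (2.2) and (2.13) give, in all cases,
$$\max\{w_j',\rho\}\le\max\{w_j,\rho\}\exp(8Fs_J/s_j^2).$$
Over phase $J\le j$ these exponents sum to at most $416K^2\theta_J^2$, where $\theta_J=g_J/(g_J+\dots+g_j)$. We have $\theta_1\le1$. For $J\ge2$,
$$g_J+\dots+g_j=\Lambda\chi(j-J+1)\Big(\frac1{(J-1)j}+\frac1m\Big),$$
and therefore
$$\theta_J\le\frac j{J(j-J+1)}\le\frac1J+\frac1{j-J+1}.$$
It follows that $\sum_{J=1}^j\theta_J^2<6$ and $w_j'\le\rho\exp(2496K^2)\le W$. The induction is complete.

*Conclusion.* Forward steps do not decrease $\varphi$. At iterate $k$ we have $s_m>0$ and $x_m\le g/4$, so $\Lambda\varphi\le b_m+g/4\le\Lambda(D+2\chi)$.

If $\varphi\le D-\chi$, then (2.5) shows that phase 1 has not ended. Hence $\sum_{j=1}^mw_j/s_j\le mW/(\Lambda\chi)\le\Lambda$. By Lemma 2.3, every relative component of the predictor on the chain is at most $1+(|\ell(P)|+2)/(D-\varphi)$ in absolute value. On the driver it is at most one. This gives (2.10). □

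Our functionals will be divided differences. Write $F_l$ for the coefficient of $\kappa^l$ in a function $F$, and $\|F\|_*$ for its supremum on the complex disc $|\kappa|\le1/8$. If $F$ is bounded and analytic inside this disc, then
$$[F]_l:=F[\kappa_1,\dots,\kappa_{l+1}]=\sum_{j\ge0}F_{l+j}H_j(\kappa_1,\dots,\kappa_{l+1}), \tag{2.16}$$
where $H_j$ is the sum of all monomials of degree $j$. Cauchy's estimates give, for any constant $b$,
$$[F]_l=F_l+O(\gamma\|F-b\|_*),\qquad l=1,2,3. \tag{2.17}$$

## 3 The lower bound and the cost of the corrector

In this section we use the design
$$\gamma=\eta^5,\qquad\chi=\eta^2,\qquad \ell(F)=\frac{[F]_1+[F]_2}{\eta^2}-\frac{[F]_3}{\eta^4}. \tag{3.1}$$
We first fix a small absolute constant $\sigma\le1/20$, and then a sufficiently small absolute constant $\eta\le\sigma$. In Lemma 3.1 and in the proof of Theorem 3.2, the positive constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\sigma$ or $\eta$. Put
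$$t=\xi_0,\qquad a=\xi_1,\qquad d=T-t.$$

**Lemma 3.1** *Suppose that $t\le\sigma\eta$ and $a\le0.09\eta^2$ at all iterates of a run up to the current one. Then $d\in[0.86,1]$, $\delta t=\alpha_1d$, $\|\xi\|_*\le2t$, and*
$$\frac t{10\eta^2}\le\ell(P)\le\frac{Ct}{\eta^2},\qquad \frac1{4\eta^2}\le\frac{d^2}{\eta^2}\Big(1-\frac{6a}{\eta^2}-C\sigma^2\Big)\le\ell(\Gamma)\le\frac C{\eta^2}, \tag{3.2}$$
$$0\le\delta a-\alpha_1\omega d^2\le3t\,\delta t. \tag{3.3}$$

*Proof* We have $P_0=d$ and $\Gamma_0=0$, which gives the claims about $d$ and $\delta t$. If $\|\xi\|_*\le2t\le1/200$, then $\|P\|_*+\|\Gamma\|_*\le1.2\le2d$. So $\|\xi\|_*\le2t$ by induction, and $\|P-T\|_*=O(t)$.

Comparing coefficients in (2.8) gives
$$\begin{aligned}
P_1&=2td+t^2-a, &\Gamma_1&=d^2,\\
P_2&=d(2a+4t^2)+2t^3-\xi_2, &\Gamma_2&=2dP_1+2td^2,\\
P_3&=d(2\xi_2+8ta+8t^3)-a^2+2at^2+4t^4-\xi_3,\quad &\Gamma_3&=P_1^2+2dP_2+4tdP_1+d^2(2a+4t^2).
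\end{aligned}$$
We claim that
$$0\le a\le1.1t,\qquad0\le\xi_2\le6ta+3t^3,\qquad\xi_3\ge0. \tag{3.4}$$
This holds initially. If it holds before a step, then $0\le P_1\le3td$, which gives (3.3) and $0\le\delta a\le1.1\,\delta t$. Also $P_2$, $P_3+\xi_3$, $\Gamma_2$ and $\Gamma_3$ are nonnegative, so $\xi_2',\xi_3'\ge0$. Since $\alpha_1\omega d^2\le\min\{\delta a,\delta t\}$,
$$\delta\xi_2\le(2a+5t^2)\delta t+(6t+3t^2)\alpha_1\omega d^2\le2a\,\delta t+6t\,\delta a+8t^2\delta t\le\delta(6ta+3t^3).$$
This proves (3.4). The formulas also give $\delta\xi_3\le C\eta^2\delta t$, and so $\xi_3\le C\eta^2t$. Consequently
$$2td\le P_1+P_2\le Ct,\qquad -C\eta^2t\le P_3\le20tda+Ct^3,$$
$$d^2\le\Gamma_1+\Gamma_2\le C,\qquad0\le\Gamma_3\le6ad^2+Ct^2.$$
By (2.17), replacing divided differences by coefficients changes $\ell(P)$ by $O(\eta t)$ and $\ell(\Gamma)$ by $O(\eta)$. In particular $\ell(P)\ge(0.2d-C\sigma^2)t/\eta^2$. All the inequalities in (3.2) follow for small $\sigma$. □

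**Theorem 3.2** *Let $\tau\le1/8$, $\beta\le1/2$ and $\rho\in[2\tau,1]$, and let $n$ exceed an absolute constant. On the problem with design (3.1), every run of MPC from the given starting point satisfies*
$$(x^k)^Ts^k\ge0.99\,(x^0)^Ts^0\qquad\text{for all }k\le m.$$
*Here $m=\Omega(\min\{n,\sqrt{n/\rho}\})$ with an absolute implied constant.*

*Proof* We show by induction on $k\le m$ that
$$t_k\le\sigma\eta,\qquad a_k\le0.09\eta^2, \tag{3.5}$$
where the subscript denotes the iteration. Assume (3.5) at all earlier iterates. By Lemma 3.1 the first $k$ steps are forward. By Lemma 2.6,
$$y:=D+3\chi-\varphi\ge\chi$$
at iterates $0,\dots,k$. Put $\hat t=t+\eta^2$. We claim that, before each of these steps,
$$\ell(P)+\alpha_a\ell(\Gamma)\ge c\Big(\frac y{\hat t}+\frac{\hat t}{\eta^2}\Big). \tag{3.6}$$

First let $\varphi\le D-\chi$. Then $y\ge4\eta^2$ and $D-\varphi\ge y/4$. By (2.10) and (3.2), $\alpha_a\ell(\Gamma)\ge cy/\hat t$. If $t\ge\eta^2$, then $\ell(P)\ge\hat t/(20\eta^2)$. If $t<\eta^2$, then $\hat t/\eta^2\le2\le y/\hat t$. In both cases (3.6) follows.

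Now let $\varphi>D-\chi\ge0.05$. Summing the upper bounds in (3.2) over the previous steps gives $\varphi\le Ct/\eta^2$. Hence $t\ge c\hat t$ and $\ell(P)\ge c\hat t/\eta^2$. Since $y/\hat t\le4\le4\hat t/\eta^2$, (3.6) follows again.

Fix $c\in(0,1)$ for which (3.6) holds. Since $\delta t\le\alpha_1$,
$$0<y'\le y\,(1-c\,\delta t/\hat t)-c\,\hat t\,\delta t/\eta^2.$$
In particular $\delta t\le\hat t/c$. Multiply by $(\hat t')^c$ and use $\hat t^{\,c}\le(\hat t')^c\le\hat t^{\,c}(1+c\,\delta t/\hat t)$. This gives
$$\delta(y\,\hat t^{\,c})\le-c\,\hat t^{\,1+c}\delta t/\eta^2\le-c_1\,\delta(\hat t^{\,2+c})/\eta^2,$$
where $c_1>0$ depends only on $c$. Initially $y\le1$ and $\hat t=\eta^2$. Summation therefore yields $\hat t_k^{\,2+c}\le C\eta^{2+2c}$. Hence
$$t_k\le C\eta^{1+c/(2+c)}\le\sigma\eta$$
for small $\eta$.

Next, (3.2) and (3.3) give, for each of the first $k$ steps,
$$\delta\varphi\ge\Big(1-\frac{6a}{\eta^2}-C\sigma^2\Big)\frac{\delta a}{\eta^2}-\frac{3t\,\delta t}{\eta^2}.$$
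The factor in parentheses is positive and decreases with $a$. So $a_k>0.09\eta^2$ would imply
$$\varphi_k\ge\int_0^{0.09}(1-6u)\,du-O(\sigma^2)=0.0657-O(\sigma^2)>D+2\chi,$$
contrary to Lemma 2.6. This proves (3.5).

Every driver product at iterate $k$ is now at least $1-2t_k\ge0.995$. The driver has at least $0.995n$ pairs, and $(x^0)^Ts^0\le n$. The theorem follows. □

A lower bound on the weight was needed only for (3.6). Thus, for any fixed $\lambda\in(0,1]$, the theorem holds for all weights $\omega\in[\lambda\alpha_a,\alpha_a]$, with $\eta$ and the constants depending on $\lambda$.

We now show that the same problem is easy without such weights.

**Theorem 3.3** *Under the assumptions of Theorem 3.2, the following statements hold with absolute constants.*

*(i) On the central path, $|d\log x_i/d\log\nu|\le U$ and $|d\log s_i/d\log\nu|\le U$ for all $i$ and all $\nu\in(0,1]$.*

*(ii) With either search, AZ satisfies $\mu_1\le\mu_0/3$ and terminates in $O(1+L)$ iterations.*

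*(iii) There is a constant $\alpha_0>0$ such that the steps $\alpha=(\alpha_0,1)$, with arbitrary weights $\omega\in[0,\alpha_0]$, form a run that terminates in $O(1+L)$ iterations.*

*Proof* (i) Put $t=1-\nu$. On the central path the driver is described by
$$\xi(\kappa)=\frac{2t}{1+\sqrt{1-4\kappa t}}=t+t^2\kappa+2t^3\kappa^2+5t^4\kappa^3+\cdots,\qquad\|\xi\|_*\le2.$$
With $\theta=t/\eta$, (2.17) and $2\theta^3\le\theta^2+\theta^4$ give
$$\varphi=\theta^2+2\eta\theta^3-5\theta^4+O(\eta)\le\frac{(1+\eta)^2}{4(5-\eta)}+O(\eta)\le0.055. \tag{3.7}$$
The derivative of the path with respect to $\log\nu$ solves (2.1) with $f=w$. Apply Lemma 2.5(i).

(ii) We claim that, when $\omega=0$, the series of $\xi$ and $R$ have nonnegative coefficients and converge at $\kappa=1/8$, with $\xi(1/8)<2$. If this holds before a step, then $P$, $\xi'$ and, by (2.9), $R'$ have nonnegative coefficients and converge there. At $\kappa=1/8$ the expression $T-\xi+\xi^2/8$ stays nonnegative along the step, and it is negative at $\xi=2$. So $\xi'(1/8)<2$, and the claim follows.

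By Lemma 2.4 the first step is full. After it $\xi$ is a constant of size at least $7/8$, and $\varphi=0$. At this and all later iterates, the identity $P=R+2\kappa\xi P$ gives $P_{j+1}\ge2\xi_0P_j\ge P_j$. By (2.16), $0\le[P]_1\le[P]_2\le[P]_3$, and so $\ell(P)\le0$. Thus $\varphi\le0$ throughout, and Lemma 2.5(ii) applies at every iteration.

(iii) By (2.2) and Lemma 2.2, a driver product satisfies $w\le1$ and
$$|w'-(1-\alpha_0)w-\alpha_0\tau\mu|\le\alpha_0^2.$$
By induction, any two driver products differ by at most $2\alpha_0$. Compare the iterate with the central point whose parameter $\nu$ is one of these products. In (2.3) we have $\xi<2$ and $|dw/d\xi|\ge1/2$. So (3.7) gives
$$\varphi\le0.055+4\alpha_0\sum|\ell_i|\le0.058$$
for small $\alpha_0$. By Lemma 2.5(ii), the next step is admissible and reduces the gap by a constant factor. □

The choice $\omega=\alpha_0$ in (iii) multiplies the corrector by the square of the step length, as in [5,12].

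**Corollary 3.4** *Fix $\tau\le1/8$ and $\beta\le1/2$. Let $k_{\rm MPC}$ and $k_{\rm AZ}$ be the iteration counts of the two methods with the plane search. The supremum of $k_{\rm MPC}/k_{\rm AZ}$ over monotone LCPs of dimension $n$, starting points in $\mathcal N(\tau,\beta)$ and $0<\varepsilon<(x^0)^Ts^0$ is $\Theta(\sqrt n)$.*

*Proof* For the lower bound, take $\rho=1$ and $\varepsilon=n/2$ in Theorems 3.2 and 3.3. For the upper bound, [6, Sect. 3] gives $k_{\rm MPC}\le\lceil4\sqrt{2n/(\beta\tau)}\,L\rceil$. An AZ step has $n\mu'\ge e^T(w+r^-)\ge n\tau\mu/2$ by monotonicity. Hence $k_{\rm AZ}\ge\max\{1,L/\log(2/\tau)\}$. □

## 4 An example in the opposite direction

Let $\sigma\le1/4$ be a new small absolute constant, and let $\gamma,\tau_0\le0.01$ be sufficiently small compared with $\sigma$. We use the design
$$\chi=0.01,\qquad\ell(F)=\sigma^{-1}\big(\tfrac94[F]_2-[F]_3\big). \tag{4.1}$$

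**Theorem 4.1** *Let $\tau\le\tau_0$, $\beta\le1/2$ and $\rho=1$, and let $n$ exceed an absolute constant. On the problem with design (4.1), and with either search, MPC terminates in $O(1+L)$ iterations. AZ takes a full first step, and every run of AZ that begins with this step satisfies $\mu_k\ge\gamma\mu_0/3$ for all $k\le m=\Omega(\sqrt n)$.*

*Proof* The functional $\ell$ vanishes on affine functions. By Lemma 2.4 both methods take a full first step, after which $\varphi=0$. Below, the constants in $O(\cdot)$ do not depend on $\sigma$, $\gamma$ or $\tau$.

*The method AZ.* After the first step $\xi\equiv1-\tau$. Let $S$ be the sum of the later step lengths $\alpha_1$. As long as $S\le\sigma$, (2.8) gives
$$\|\xi-1\|_*=O(\tau+S),\qquad\|P-\kappa/(1-2\kappa)\|_*=O(\tau+S).$$
By (2.17),
$$\ell(P)=\sigma^{-1}\big(\tfrac92-4+O(\tau+S+\gamma)\big)\ge\frac1{4\sigma}.$$
Suppose that $S\le\sigma$ at all iterates before iterate $k\le m$. Then the first $k$ steps are forward, and Lemma 2.6 gives $S_k/(4\sigma)\le\varphi_k\le0.08$. Hence $S_k\le\sigma$ for all $k\le m$.

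By (2.9), every product in group $i$ is at least $(1-S_k)(1-\tau)^2\kappa_i\ge\kappa_1/2$. This gives $\mu_k\ge\gamma/3$.

*The method MPC.* After the first step,
$$\xi=(1-\tau)+(1-\tau)^2\kappa,\qquad R=\tau(1-\mu_1)+2(1-\tau)^3\kappa^2+(1-\tau)^4\kappa^3.$$
While $\|\xi\|_*\le2$ and $\|R\|_*\le1/4$, equations (2.8) and (2.9) give $\|\delta\xi\|_*\le3\alpha_1\|R\|_*$ and
$$R'=(1-\alpha_1)R+\alpha_1\kappa R^2G+\delta T, \tag{4.2}$$
where $G$ is analytic and $\|G\|_*\le13$. So $\|R'\|_*\le(1-\alpha_1/2)\|R\|_*+\delta T$. The increments of $T$ over the whole run sum to at most $\tau$. By induction, all later iterates have $\|R\|_*\le0.05$, the sum of $\alpha_1\|R\|_*$ over the later steps is at most $0.1$, and $\|\xi\|_*\le1.5$.

Let $\lambda$ be the product of the factors $1-\alpha_1$ over the later steps. Comparing coefficients in (4.2) gives, successively,
$$R_0=O(\tau),\quad R_1=O(\tau),\quad R_2=2\lambda+O(\tau),\quad R_3=\lambda+O(\tau).$$
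These estimates are uniform along the run. Indeed $0\le R_0\le\tau$, and in the other three coefficients a step multiplies the old error by $1-\alpha_1$ and adds $\alpha_1O(\tau)$.

The identity $\xi=T-R+\kappa\xi^2$ now gives
$$(\xi_0,\xi_1,\xi_2,\xi_3)=\big(1,\,1,\,2(1-\lambda),\,5(1-\lambda)\big)+O(\tau).$$
Therefore
$$\varphi=\sigma^{-1}\big(-\tfrac12(1-\lambda)+O(\tau+\gamma)\big)\le0.058,$$
and Lemma 2.5(ii) applies at every iteration. □

## 5 Conclusions

No rule for choosing admissible step lengths can improve the factor $\sqrt n$ in the bound of Liu, Shang and Liu. For $\tau\ge1/n$, none can improve the factor $\tau^{-1/2}$ either. This remains true on problems that the uncorrected method solves at a rate independent of the dimension. On the example of Sect. 3 the cause is the weight $\alpha_a$, since the squared-step weight with a small constant step avoids the delay. For small $\tau$, each of MPC and AZ can be faster than the other by a factor $\Omega(\sqrt n)$.

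Our lower bounds concern a constant reduction of the gap, so they do not determine the dependence on $L$ or on $\beta$. Their constants are extremely small, and they make no prediction for the problem sizes tested in [6]. The matrices are not skew-symmetric, and we do not know whether the same separation occurs in linear programming.

## References

1. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
2. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
3. Cartis, C.: Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Appl. Numer. Math. **59**, 1110–1119 (2009)
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
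5. Liu, C., Liu, H., Cong, W.: An $O(\sqrt nL)$ iteration primal-dual second-order corrector algorithm for linear programming. Optim. Lett. **5**, 729–743 (2011)
6. Liu, C., Shang, Y., Liu, H.: An $O(\sqrt nL)$ iteration Mehrotra-type predictor-corrector algorithm for monotone linear complementarity problem. Optim. Lett. **10**, 619–634 (2016)
7. Mehrotra, S.: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
8. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
9. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, preprint 4494 (2014)
10. Salahi, M., Peng, J., Terlaky, T.: On Mehrotra-type predictor-corrector algorithms. SIAM J. Optim. **18**, 1377–1397 (2007)
11. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
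12. Zhang, Y., Zhang, D.: On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms. Math. Program. **68**, 303–318 (1995)
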